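# Who Pays for the Shared Parameters? Instance-Specific Regret in Multi-Bandit Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In a hierarchical multi-bandit model, $N$ bandit instances share a $d$-dimensional parameter and deviate from it in $r$ directions. We ask how the regret of learning the shared parameter is divided among them. One expects an instance that receives a fraction $p_j$ of the arrivals to pay a fraction $p_j$ of this cost. We show that the fraction is $1/N_j$, where $N_j=\sum_i\min\{1,p_i/p_j\}$. A busier instance thus counts as a single peer, however many samples it has. For a fixed number of arms, one policy has Bayes regret $\tilde O(r+d/N_j)$ in every instance $j$ simultaneously, for all arrival probabilities and without a margin or diversity condition on the contexts. Conversely, already with a random intercept, no policy does better for instance $j$ unless the others incur regret that is linear in the number of arrivals at $j$. For two instances we determine the whole trade-off up to logarithmic factors.

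## 1 Introduction

Contextual bandits are often deployed in many places at once, such as hospitals, shops or regional markets. Jiang and Zhu (2025) link such deployments through a hierarchical Gaussian prior. Every arm has a parameter shared by all instances, and every instance adds its own deviation, with covariance $\Sigma_k$ for arm $k$.

A main motivation for sharing is the *data-poor* instance, which receives few arrivals. Jiang and Zhu define the instance-specific regret $R_{j,n}$ and plot it for such an instance, but their theorems bound only the sum over instances. They also leave open the case of a singular $\Sigma_k$. These two matters are connected. If $\Sigma_k$ is well conditioned, every instance must learn $d$ coefficients of its own. If it has rank $r\ll d$, almost everything is shared, and we can ask:

> What part of the cost of learning the shared parameter falls on each instance?

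When the instances are identical, a policy that ignores their labels charges instance $j$ exactly the fraction $p_j$. This proportional rule fails once the instances differ, even by an intercept. The correct fraction is $1/N_j$, where

$$N_j=\sum_{i=1}^N\min\{1,\,p_i/p_j\}.\tag{1}$$

The reason is that a busy instance soon stops pulling an arm where that arm is inferior *for it*. With probability $1/(m+1)$, instance $j$ favors a given arm more than any of $m$ busier instances do. It then needs data that none of them wants to collect. For example, the least busy instance always has $N_j=N$, however small $p_j$ is. If $p_j\propto j^{-2}$, instance $j$ pays a fraction of order $1/j$ rather than $1/j^2$.

Our contributions are the following.

- We prove that an instance adds at most a $1/N_j$ fraction of the shared information, when every instance samples its own random region of contexts (Theorem 1).
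- We give a modification of the ebmUCB algorithm of Jiang and Zhu whose regret in each instance is polylogarithmic in the horizon and has this share (Theorem 2). It needs neither the arrival probabilities nor the context distribution.
- We prove a matching lower bound for all policies that do not impose a large regret on the other instances (Theorem 3).
- We show that a data-poor instance can be subsidized. With two instances, each unit of regret accepted by the busy one buys about one sample for the other, and no policy obtains a better rate (Corollary 4).

Section 2 discusses earlier work, and Section 3 states the model. Sections 4 and 5 present the information bound and the algorithm. Section 6 contains the regret bounds, and Section 7 lists what remains open. Proofs are in the appendices.

## 2 Related Works

The closest work is that of Jiang and Zhu (2025), whose model and posterior we use. Hong et al. (2022) analyze hierarchical Thompson sampling and separate the posterior variance into private and shared parts, as we do. Their Bayes regret bound is of order $\sqrt{Nn}$ for the sum over instances, and they note the lack of a matching lower bound. Lai (1987) and Atsidakou et al. (2023) obtain logarithmic Bayes regret for a single bandit with fixed actions, by integrating the gap against the prior. Our proof uses that idea too.

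Xu and Bastani (2025) and Huang et al. (2025) give frequentist bounds for individual instances under sparse heterogeneity. They impose conditions under which other instances supply well-conditioned data on the relevant arms. We assume no such condition, and its failure is what produces (1). Wang et al. (2021) show for collective regret that sharing helps mainly on arms that are clearly suboptimal everywhere.

The distribution of exploration costs has been studied by Raghavan et al. (2018), Jung et al. (2020), and Baek and Farias (2021). In particular, Jung et al. show that a free rider can achieve constant regret by watching agents whose problems determine its own. Simchi-Levi and Wang (2023) and Xu et al. (2024) show that information about an inferior arm must be paid for in regret, which is one ingredient of Theorem 3. The truncated sum $\sum_i\min\{p_i,p_j\}$ is familiar from serial cost sharing (Moulin and Shenker, 1992). There it defines an allocation rule, whereas here it arises as a statistical limit. We know of no earlier result that determines $R_{j,n}$ under unequal arrival probabilities in a hierarchical model.

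## 3 Problem Formulation

There are $N$ instances and $K\ge2$ arms. In round $t$, an instance $Z_t$ is drawn with $\mathbb P(Z_t=j)=p_j>0$, and a context $x_t\in\mathbb R^d$ is drawn from an unknown distribution $P$. These draws are independent of each other, across rounds, and of the parameters. The learner pulls an arm $\pi_t$ and observes

$$y_t=x_t^\top\beta_{\pi_t,Z_t}+\epsilon_t,\qquad \beta_{k,j}=\beta_{k0}+\eta_{k,j}.$$

The variables $\epsilon_t\sim\mathcal N(0,1)$, $\beta_{k0}\sim\mathcal N(0,\lambda^{-1}I)$ and $\eta_{k,j}\sim\mathcal N(0,\Sigma_k)$ are independent. As in the analysis of Jiang and Zhu, $\lambda$ and $\Sigma_k$ are known. We allow $\Sigma_k$ to be singular, and put $\Omega_k=\lambda^{-1}I+\Sigma_k$.

**Assumption 1.** There is a known $\kappa\ge1$ such that $x^\top\Sigma_kx\ge\kappa^{-2}$ and $x^\top\Omega_kx\le\kappa^2$ for all $k$ and $P$-almost all $x$.

The first inequality says that instances differ at every context. An independent random intercept is enough.

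With the expectation also taken over the parameters, define

$$R_{j,n}=\mathbb E\sum_{t=1}^n\mathbb I(Z_t=j)\Big(\max_k x_t^\top\beta_{k,j}-x_t^\top\beta_{\pi_t,j}\Big),\qquad R_{-j,n}=\sum_{i\ne j}R_{i,n}.$$

Let $T_j=np_j$ and $G=\mathbb E\,x_tx_t^\top$. The shared and private complexities are

$$\gamma_0=\log\det(I+n\lambda^{-1}G),\qquad \gamma_{k,j}=\log\det(I+T_jG^{1/2}\Sigma_kG^{1/2}).$$

They are at most $d\log(1+n\kappa^2)$ and $\operatorname{rank}(\Sigma_k)\log(1+n\kappa^2)$, respectively. If $p_1\ge\dots\ge p_N$, then $j\le N_j\le 1/p_j$, and so $\sum_j1/N_j\le1+\log N$. The letters $c,C$ denote positive absolute constants.

## 4 Estimation

### 4.1 The posterior and its uncertainty

Fix an arm and omit its index. A *design* $A$ is a finite list of points $z=(j,x)$. The mean rewards form a Gaussian process with covariance $x^\top(\lambda^{-1}I+\mathbb I(j=j')\Sigma)x'$. Let $\mathsf K_A$ be its covariance matrix on $A$. Let $s^2(z\mid A)$ be its variance at $z$ after one noisy observation at each point of $A$. Put

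$$F(A)=\log\det(I+\mathsf K_A),\qquad F(A'\mid A)=F(A\cup A')-F(A).$$

Then $F(z\mid A)=\log(1+s^2(z\mid A))$. Hence $F$ is monotone and submodular: $F(z\mid A)$ is nonnegative and decreases as $A$ grows.

For contexts $A$ from one instance, with design matrix $X_A$, define

$$F^{\rm own}(A)=\log\det(I+X_A\Sigma X_A^\top),\qquad W(A)=X_A^\top(I+X_A\Sigma X_A^\top)^{-1}X_A .$$

If $A_i$ is the part of $A$ in instance $i$, the determinant lemma gives

$$F(A)=\sum_iF^{\rm own}(A_i)+\log\det\Big(I+\lambda^{-1}\sum_iW(A_i)\Big).\tag{2}$$

In round $t$, the posterior of $x_t^\top\beta_{k,Z_t}$ is $\mathcal N(\hat\mu_{k,t},s_{k,t}^2)$. Here $s^2_{k,t}$ is $s^2((Z_t,x_t)\mid A)$ for the design $A$ of all earlier pulls of arm $k$.

### 4.2 Information supplied by other instances

An instance provides free observations of an arm only in the region where that arm is optimal for it. Given the shared parameters, these regions are i.i.d. across instances. The next theorem uses nothing else about them.

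**Theorem 1.** *Fix an arm $k$ and $0<v\le n$. Let $S_1,\dots,S_N$ be i.i.d. random measurable sets of contexts. Given these sets, let $A_i$ be independent Poisson samples, with $A_i$ in instance $i$ and of intensity $vp_iP|_{S_i}$. Under Assumption 1,*

$$\mathbb E\,F\Big(A_j\,\Big|\,\bigcup_{i\ne j}A_i\Big)\le\gamma_{k,j}+(2+\kappa^2)\frac{\gamma_0}{N_j}.$$

For equal arrival probabilities this follows from symmetry. The difficulty with unequal ones is that the shared term in (2) is not submodular in individual observations, since repeated observations of an instance help to remove its deviation. Appendix A shows that this term is nevertheless nearly concave in the sampling rate.

## 5 Algorithm

Set

$$L=\log(4nK\kappa),\quad a=\sqrt{8L},\quad u_0=\frac1{2\kappa(1+a)},\quad s_0=\frac{u_0}{4a},\quad\theta=\frac{s_0^2}{32\kappa^2(1+a)^2}.$$

**Algorithm 1 (ebmShare).** The input includes subsidy rates $\rho_1,\dots,\rho_N\in[0,1]$, which are zero by default. Initialize $V_k=\Omega_k^{-1}$. In round $t$:

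1. Call arm $k$ *plausible* if $\hat\mu_{k,t}+as_{k,t}\ge\max_l(\hat\mu_{l,t}-as_{l,t})$.
2. Draw a *proposal* $\xi_t$ uniformly from $[K]$.
3. If $x_t^\top V_{\xi_t}^{-1}x_t>\theta$, call the round a *probe* and add $x_tx_t^\top$ to $V_{\xi_t}$.
4. Independently, with probability $\rho_{Z_t}$, call the round *subsidized*.
5. Pull $\xi_t$ if it is plausible, or if the round is a probe or is subsidized. Otherwise pull the ebmUCB arm $\arg\max_k(\hat\mu_{k,t}+as_{k,t})$.

Proposals ensure that every instance samples each arm throughout its optimal region. Probes ignore rewards and instance labels, so their cost is divided in proportion to traffic. The probing rule is of the kind used in selective sampling by Cesa-Bianchi et al. (2009).

## 6 Regret Analysis

Let $B_j=\sum_{i\ne j}\rho_iT_i$ be the expected number of subsidized rounds outside instance $j$.

**Theorem 2.** *Under Assumption 1, for every $P$, all arrival probabilities and every $j$, ebmShare satisfies*

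$$R_{j,n}\le\rho_jT_j\kappa\sqrt{2\log K}+C\kappa^5L^{7/2}K\sum_{k=1}^K\Big(1+\gamma_{k,j}+\frac{\gamma_0}{N_j+B_j/T_j}\Big).$$

Take $K$ and $\kappa$ fixed, ranks at most $r$, and no subsidies. The bound is then $\tilde O(r+d/N_j)$, and its sum over $j$ is $\tilde O(Nr+d)$. Subsidies move the share from $1/N_j$ toward $p_j$, which it reaches when $B_j$ is of order $n$.

**Theorem 3.** *Let $K=2$ and $d\ge2$. For every $N$ there is a model with rank-one covariances, satisfying Assumption 1 with $\kappa^2=3\log(4N)$, in which every policy satisfies*

$$R_{j,n}\ge\frac{c}{\log^3(4N)}\cdot\frac d{N_j}\cdot\frac{T_j}{d+T_j+N_jR_{-j,n}}$$

*for all arrival probabilities, all $n$ and all $j$.*

The policy may know $P$ and the arrival probabilities. For fixed arrival probabilities, any policy with sublinear total regret therefore has $\liminf_nR_{j,n}\ge c\,d/(N_j\log^3(4N))$. The theorem applies in particular to ebmUCB and ebmTS.

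**Corollary 4.** *Let $K=2$ and $d\ge2$. Asymptotic notation hides powers of $\log(2nN)$.*

*(a) Consider all models with ranks at most $r\le d$ and $\kappa^2\le3\log(4N)$, and let $T_j\ge d$. Unsubsidized ebmShare has $R_{j,n}=\tilde O(r+d/N_j)$ in all of them. Every policy that guarantees $R_{-j,n}\le T_j/N_j$ has $R_{j,n}=\tilde\Omega(r+d/N_j)$ in one of them.*

*(b) In the model of Theorem 3, let $N=2$, $T_1\ge T_2\ge d$ and $Cd\log^5(2n)\le B\le T_1$. Then*

$$\inf\{R_{2,n}:R_{1,n}\le B\}=\tilde\Theta\Big(1+\frac{d\,T_2}{T_2+B}\Big).$$

Unsubsidized ebmShare itself meets the constraint in (a) once $T_j$ exceeds $N_j(Nr+d)$ by a polylogarithmic factor. Part (b) says that the data-poor instance effectively borrows $B$ samples. It gains almost nothing until the busy instance accepts a regret comparable to $T_2$, even if $T_1$ is enormous.

The proof of Theorem 2 charges regret to pulls whose margin is smaller than their confidence width. Probes reduce the charges with large widths to a private cost. For widths near a small value $u$, the deviation $\eta_{k,j}$ randomizes the decision boundary. As a result, only an $\tilde O(u)$ fraction of the information added by instance $j$ lies near that boundary (Lemma 6). Theorem 1 then bounds the information added.

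## 7 Conclusion

When instances differ and each keeps its regret small, the cost of learning their shared parameter is divided according to (1). A data-poor instance benefits from the number of its peers, and gains little from any one peer being large.

The results have several limitations. They concern Bayes regret with known variance components, and we have not run experiments. The upper bound is proved for ebmShare, not for unmodified ebmUCB or ebmTS, and we do not claim that its dependence on $K$, $\kappa$ or logarithms is sharp. With large subsidies and many instances, Theorems 2 and 3 differ by a factor of up to $N_j^2$. Closing this gap probably requires directing subsidies to the contexts that no peer covers.

## Appendix A. Proof of Theorem 1

For $\Lambda\succeq\lambda I$ and contexts $A$ from one instance, let

$$J_\Lambda(A)=\log\det(\Lambda+W(A))-\log\det\Lambda=\log\det\big(I+X_A(\Sigma+\Lambda^{-1})X_A^\top\big)-F^{\rm own}(A).$$

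The last expression shows that $J_\Lambda(A)$ decreases as $\Lambda$ increases.

**Lemma 5.** *Let $S$ be a random set. Given $S$, let $A^v$ be a Poisson sample of intensity $vP|_S$, and put $\psi(v)=\mathbb EJ_\Lambda(A^v)$. Then $\psi$ is nondecreasing, and $\psi(w)\le(2+\kappa^2)(w/v)\psi(v)$ for $0<v\le w$.*

*Proof.* Given a design $A$, let $\mathsf C$ and $\mathsf C_0$ be the posterior covariance matrices of the mean rewards at new contexts $A'$, under the priors $\Sigma+\Lambda^{-1}$ and $\Sigma$. Then $\mathsf C\succeq\mathsf C_0$. Write $c_A(x)$ for the difference of the two posterior variances at $x$. We have

$$0\le J_\Lambda(A\cup A')-J_\Lambda(A)=\log\frac{\det(I+\mathsf C)}{\det(I+\mathsf C_0)}\le\operatorname{tr}(\mathsf C-\mathsf C_0)=\sum_{x\in A'}c_A(x).$$

For a single new context, the increment is also at least $c_A(x)/(1+\kappa^2)$, because $\log y\ge1-1/y$.

Couple the samples so that $A^t$ increases with $t$, and put $h(t)=\mathbb E\int_Sc_{A^t}\,dP$. The lower bound on single increments gives $\int_0^vh\le(1+\kappa^2)\psi(v)$. The upper bound gives $\psi(w)\le\psi(v)+wh(t)$ for every $t\le v$. Average over $t\in[0,v]$. ∎

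**Proof of Theorem 1.** For $\mathcal J\subseteq[N]$, let $J(\mathcal J)=\log\det(I+\lambda^{-1}\sum_{i\in\mathcal J}W(A_i))$. This is a submodular function of $\mathcal J$. Put $\mathcal O=[N]\setminus\{j\}$ and $m_j=\mathbb E[J([N])-J(\mathcal O)]$. By (2), the quantity to be bounded is $\mathbb EF^{\rm own}(A_j)+m_j$. Jensen's inequality and $W(A)\preceq X_A^\top X_A$ give $\mathbb EF^{\rm own}(A_j)\le\gamma_{k,j}$ and $\mathbb EJ([N])\le\gamma_0$.

For $i\ne j$, let $\Lambda=\lambda I+\sum_{l\ne i,j}W(A_l)$. This matrix is independent of $A_i$ and $A_j$, and $m_j\le\mathbb EJ_\Lambda(A_j)$. The samples $A_i$ and $A_j$ have the same law except for their rates. Lemma 5, applied conditionally on $\Lambda$, therefore yields

$$\min\{1,p_i/p_j\}\,m_j\le(2+\kappa^2)\,\mathbb EJ_\Lambda(A_i)=(2+\kappa^2)\,\mathbb E[J(\mathcal O)-J(\mathcal O\setminus\{i\})].$$

By submodularity, the last differences sum over $i\in\mathcal O$ to at most $J(\mathcal O)$. Adding $m_j$ to both sides gives $N_jm_j\le(2+\kappa^2)\mathbb EJ([N])\le(2+\kappa^2)\gamma_0$. ∎

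## Appendix B. Proof of Theorem 2

Fix $j$, and let $\Upsilon_k=1+\gamma_{k,j}+\gamma_0/(N_j+B_j/T_j)$. Define $\bar\gamma_k(v)=\log\det(I+vG^{1/2}\Omega_kG^{1/2})$. Subadditivity and concavity of $\log\det(I+\cdot)$ give

$$\frac{T_j}v\,\bar\gamma_k(v)\le\gamma_{k,j}+\frac{T_j}v\gamma_0\qquad(T_j\le v\le n).\tag{3}$$

Both $N_j$ and $B_j/T_j$ are at most $1/p_j$, so $p_j\bar\gamma_k(n)\le2\Upsilon_k$.

**Step 1: Poisson horizon and good event.** Subsidized rounds pull an arm that is independent of the parameters. Each costs at most $\kappa\sqrt{2\log K}$ in expectation, which gives the first term of the theorem.

To bound the other rounds, attach to the rounds the arrival times of an independent unit-rate Poisson process, and run the policy until time $n$. The number $\nu$ of rounds satisfies $\mathbb P(\nu\ge n)\ge1/2$. Regret is nonnegative in each round, so this change costs at most a factor of two.

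Let $\mathcal E$ be the event that, in every round $t\le\nu$:

- $|x_t^\top\beta_{k,Z_t}-\hat\mu_{k,t}|\le as_{k,t}$ for all $k$;
- the high-probability bound of Lemma 7(a) holds for arm $\xi_t$, with $q=p$, $x=x_t$, and $D$ the earlier probes of that arm.

Lemma 7(a) applies because probes are chosen independently of the instance labels. Thus $\mathbb P(\mathcal E^c)\le3nKe^{-4L}$. The per-round regrets, and $K$ times the charges defined below, have second moments at most $CK^2a^2\kappa^2$ given $\nu$. By the Cauchy–Schwarz inequality, their total contribution on $\mathcal E^c$ is at most $Ca$.

**Step 2: Charging the regret.** Define the margin and the charge of arm $k$ by

$$M_{k,t}=x_t^\top\beta_{k,Z_t}-\max_{l\ne k}x_t^\top\beta_{l,Z_t},\qquad \chi_{k,t}=4as_{k,t}\,\mathbb I\big(k\text{ is plausible},\ |M_{k,t}|\le4as_{k,t}\big).$$

On $\mathcal E$ the optimal arm $k^*$ is plausible. In a round that is neither a probe nor subsidized, $\pi_t$ is plausible as well, so its regret satisfies $\Delta_t\le2a(s_{\pi_t,t}+s_{k^*,t})$. If $\pi_t\ne k^*$, both arms have absolute margin at most $\Delta_t$. Taking the one with larger variance shows that $\Delta_t\le\sum_k\chi_{k,t}$.

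The proposal is independent of the charges of its round. Hence

$$\mathbb E\sum_{t:Z_t=j}\sum_k\chi_{k,t}=K\sum_k\mathbb E\sum_{t:Z_t=j,\ \xi_t=k}\chi_{k,t}.\tag{4}$$

Every round with a positive charge on the right is a pull of arm $k$. We fix $k$ and bound its term, on $\mathcal E$, by $C\kappa^5L^{7/2}\Upsilon_k$.

**Step 3: Probes and large charges.** A probe multiplies $\det V_k$ by at least $1+\theta$. The expected number of probes of arm $k$ in instance $j$ is therefore at most $2p_j\bar\gamma_k(n)/\theta\le4\Upsilon_k/\theta$. Each has expected regret at most $\kappa\sqrt{2\log K}$ and charge at most $4a\kappa$. Since $1/\theta\le C\kappa^4a^6$, their regret and their charges are both within the target.

Let $Q$ count the other rounds with $Z_t=j$, $\xi_t=k$ and $\chi_{k,t}>u_0$. In these rounds $s_{k,t}>s_0$ and $x_t^\top V_k^{-1}x_t\le\theta$. On $\mathcal E$, the pooled error of Lemma 7 is then at most $4\kappa^2(1+a)^2\theta=s_0^2/8$.

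Posterior variances depend only on the design, so Lemma 7(b) applies to the realized design, with $D_l$ the earlier probes. It gives

$$Qs_0^2/2\le4F^{\rm own}(\text{all contexts of instance }j)+Qs_0^2/4 .$$

Thus $\mathbb E[Q\,\mathbb I(\mathcal E)]\le16\gamma_{k,j}/s_0^2$. These rounds contribute at most $C\kappa^3a^5\Upsilon_k$.

**Step 4: Small charges.** Charges below $u_0/n$, and charges of at most $u_0$ before time $1$, contribute at most $2$ in expectation. Divide the remaining charges into $O(L^2)$ groups, according to a dyadic range $(u/2,u]$ with $u\le u_0$ and a dyadic time interval $(m,2m]\subseteq(0,n]$. Fix a group, and let $Q'$ be its size. Among rounds with proposal $k$, define:

- $H'$ and $H$: the points of instance $j$ with $|M_{k,t}|\le u$, in $(m,2m]$ and in $(0,m]$ respectively;
- $A^+$ and $A_j$: the points of instance $j$ in $(0,m]$ with $M_{k,t}>u$ and with $M_{k,t}\ge0$ respectively;
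- $D$: the points of other instances in $(0,m]$ at which arm $k$ is optimal or the round is subsidized.

None of these sets depends on the actions of the policy. On $\mathcal E$, arm $k$ was pulled at every point of $A^+\cup D$. Each round in the group lies in $H'$ and has $s_{k,t}>u/(8a)$. The chain rule and submodularity give

$$Q'\,\frac{u^2}{128a^2}\le F(H'\mid A^+\cup D)\qquad\text{on }\mathcal E.$$

Given the parameters, $H'$ and $H$ have the same law. Each is independent of $(A^+,D)$, since these are restrictions of a Poisson process to disjoint sets. We may therefore replace $H'$ by $H$ in expectation.

Now condition on the arrival times, labels, contexts, proposals, subsidy coins, and all parameters except $\eta_{k,j}$. Then $D$ is fixed. The margins in instance $j$ are jointly Gaussian, with variances at least $\kappa^{-2}$. Apply Lemma 6 to $g=F(\cdot\mid D)$, with $\tau=1/\kappa$ and $b=a$. Its remainder has expectation at most $\varphi(a)n\kappa^2\le1$. Hence

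$$\mathbb EF(H\mid A^+\cup D)\le4\kappa(1+a)u\,\big(\mathbb EF(A_j\mid D)+1\big).$$

The expected charge of the group on $\mathcal E$ is thus at most $C\kappa a^3(\mathbb EF(A_j\mid D)+1)$. Summing over groups, it remains to prove

$$\mathbb EF(A_j\mid D)\le C\kappa^4\Upsilon_k.\tag{5}$$

**Step 5: Proof of (5).** Suppose first that $B_j\le N_jT_j$. Condition on $\beta_{10},\dots,\beta_{K0}$. The regions where arm $k$ is optimal are then i.i.d. across instances. Theorem 1 with $v=m/K$ gives (5).

Suppose next that $B_j>N_jT_j$. Let $D^{\rm sub}\subseteq D$ be the subsidized points. They form a Poisson sample from $P$ of mean size $v=mB_j/(nK)$. Their labels are i.i.d., independent of the contexts, with $q_i\propto\rho_ip_i$ for $i\neq j$.

Let $V^v$ be the matrix of Lemma 7 for such a sample, and let $x\sim P$ be independent of it. The function $v\mapsto\mathbb E\,x^\top(V^v)^{-1}x$ is nonincreasing. It is at most $1+\kappa^2$ times the derivative of $\mathbb E\log\det V^v$. Integrating and using Jensen's inequality,

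$$\mathbb E\,x^\top(V^v)^{-1}x\le2\kappa^2\bar\gamma_k(v)/v .$$

Enlarge $A_j$ to all points of instance $j$ in $(0,m]$ with proposal $k$. Their expected number is $mp_j/K$, and they are independent of $D^{\rm sub}$. Both parts of Lemma 7, with every $D_l=D^{\rm sub}$, give

$$\mathbb EF(A_j\mid D)\le4\gamma_{k,j}+16\kappa^4\frac{T_j}{B_j}\bar\gamma_k(B_j).$$

Now (3) yields (5). Substituting into (4) completes the proof. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 4

**The model.** Put $\ell=\log(4N)$, $\zeta=\ell^{-1/2}$, $d'=d-1$ and $\lambda=1/\ell$. A context is $x=(e_h,w/\ell)$, where the category $h$ is uniform on $[d']$ and $w$ is independently uniform on $[-1,1]$. Let $\Sigma_1=\Sigma_2=\frac12\mathbf v\mathbf v^\top$ with $\mathbf v=(1,\dots,1,0)^\top$. Then $x^\top\Sigma_kx=1/2$ and $x^\top\Omega_kx\le3\ell$.

Let $b_{k,h}\sim\mathcal N(0,\ell)$ be coordinate $h$ of $\beta_{k0}$. In instance $i$, the advantage of arm 1 over arm 2 is

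$$b_{1,h}-b_{2,h}+U_i+mw,$$

where $U_i\sim\mathcal N(0,1)$, $m\sim\mathcal N(0,2\zeta^2)$ and the $b_{k,h}$ are all independent.

**An event on which instance $j$ is isolated.** Choose $z$ with $\bar\Phi(z)=1/(4N_j)$, so that $0<z\le\sqrt{2\ell}$. Let $\mathcal A_h$ be the event that

1. $|m|\in[\zeta,2\zeta]$ and $|b_{2,h}|\le\sqrt\ell$;
2. $U_j\in[z+4\zeta,z+5\zeta]$;
3. $\sum_{i\ne j}\min\{1,p_i/p_j\}\,\mathbb I(U_i>z)<1$;
4. $|b_{1,h}-b_{2,h}+U_j|\le\zeta/2$.

The first three conditions are independent. Condition 1 has constant probability. Condition 2 has probability at least $\zeta\varphi(z+5\zeta)\ge c\zeta/N_j$. Condition 3 has probability at least $3/4$, by Markov's inequality. Given these, condition 4 confines $b_{1,h}$ to an interval of length $\zeta$ inside $[-8\sqrt\ell,8\sqrt\ell]$, which has probability at least $c\zeta^2$. Therefore

$$\varpi:=\mathbb P(\mathcal A_h)\ge c\zeta^3/N_j .$$

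**Few observations are available.** On $\mathcal A_h$, the other instances with $U_i>z$ have total arrival probability below $p_j$. In every instance with $U_i\le z$, a pull of arm 1 in category $h$ costs at least $4\zeta-2\zeta-\zeta/2\ge\zeta$.

Let $n_h(\beta)$ be the expected number of pulls of arm 1 in category $h$, given all parameters $\beta$. Let $R^h_{-j}$ be the part of $R_{-j,n}$ incurred in that category. Then

$$\mathbb E[n_h\mid\mathcal A_h]\le2T_j/d'+R^h_{-j}/(\zeta\varpi).$$

At least half of the categories have $R^h_{-j}\le2R_{-j,n}/d'$. For each of these, Markov's inequality gives

$$\mathbb P(\mathcal A_h,\ n_h\le\bar n)\ge\frac\varpi2,\qquad\text{where }\ \bar n=\frac4{d'}\Big(T_j+\frac{R_{-j,n}}{\zeta\varpi}\Big).$$

**Two-point comparison.** Let $\delta=\min\{\zeta/2,\bar n^{-1/2}\}$. For $\beta$ in the last event, obtain $\beta'$ by adding $\delta$ to $b_{1,h}$, keeping all deviations fixed. The Kullback–Leibler divergence between the two laws of the history is $\delta^2n_h(\beta)/2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

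By conditions 1 and 4, the advantage in instance $j$ and category $h$ lies in $[-2\delta/3,-\delta/3]$ for a set of $w$ of probability at least $\delta/(12\zeta)$. On that set, arm 1 loses at least $\delta/3$ under $\beta$, and arm 2 loses at least $\delta/3$ under $\beta'$. The regrets of instance $j$ in category $h$ thus satisfy

$$R^h_j(\beta)+R^h_j(\beta')\ge\frac{T_j}{d'}\cdot\frac\delta{12\zeta}\cdot\frac\delta3\cdot\frac12 .$$

Since $|b_{1,h}|\le8\sqrt\ell$, the prior densities of $b_{1,h}$ at $\beta$ and $\beta'$ are within a constant factor. Integrating and summing over the good categories gives $R_{j,n}\ge c\varpi T_j\delta^2/\zeta$. Finally,

$$\frac\varpi\zeta\ge\frac c{\ell N_j},\qquad \delta^{-2}\le4\ell+\bar n\le\frac{C\ell^2}{d'}\,(d+T_j+N_jR_{-j,n}).$$

This proves Theorem 3. ∎

**Proof of Corollary 4.** The upper bounds follow from Theorem 2, with $\rho_1=cB/T_1$ and $\rho_2=0$ in (b). The lower bounds involving $d$ follow from Theorem 3.

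For the term $r$ in (a), take contexts uniform on $e_1,\dots,e_r$, with $\lambda=1$ and $\Sigma_k=\operatorname{diag}(I_r,0)$. At the first visit of instance $j$ to a context, its deviations at that context are independent of the history and of the shared parameters. Even a policy told the shared parameters then loses

$$\tfrac12\big(\mathbb E|\mathcal N(0,4)|-\mathbb E|\mathcal N(0,2)|\big)>0 .$$

Since $T_j\ge r$, a constant fraction of the contexts is visited in expectation. The same argument, applied to the first arrival at instance 2, gives the term $1$ in (b). ∎

## Appendix D. Useful Lemmas

Write $\varphi$ and $\bar\Phi$ for the standard normal density and tail. The first lemma is a submodular version of the inequality of Nazarov (2003). Its monotonicity step follows the argument of Chernozhukov et al. (2015) for Gaussian maxima. Kozbur (2021) treats order statistics.

**Lemma 6.** *Let $g$ be monotone and submodular on the subsets of a finite set, with $g(\emptyset)=0$. Let $(M_i)$ be jointly Gaussian, with arbitrary means and variances at least $\tau^2$. For $b\ge0$ and $0<u\le\tau/(2(1+b))$,*

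$$\mathbb E\big[g(\{i:M_i\ge-u\})-g(\{i:M_i>u\})\big]\le\frac{4(1+b)u}\tau\Big(\mathbb Eg(\{i:M_i\ge0\})+\varphi(b)\sum_ig(\{i\})\Big).$$

*Proof.* Let $Y_i=M_i/\operatorname{sd}(M_i)$, $\mu_i=\mathbb EY_i$, $\omega=u/\tau$ and $\Psi(y)=\mathbb Eg(\{i:Y_i\ge y\})$. The left side is at most $\Psi(-\omega)-\Psi(\omega)$.

Order the indices by decreasing $Y_i$, breaking ties by index, and let $\Pi_i$ be the set of predecessors of $i$. Telescoping along this order gives

$$\Psi(y)=\sum_i\int_y^\infty h_i(v)\varphi(v-\mu_i)\,dv,\qquad h_i(v)=\mathbb E[g(\Pi_i\cup\{i\})-g(\Pi_i)\mid Y_i=v].$$

Write $Y_l=r_{il}Y_i+Y_l^\perp$, where the vector $Y^\perp$ is independent of $Y_i$ and $r_{il}\le1$. For fixed $Y^\perp$, each difference $Y_l-Y_i$ is nonincreasing in $Y_i$. So $\Pi_i$ shrinks as $Y_i$ grows, and $h_i$ is nondecreasing by submodularity. Consequently $\Psi(y)\ge\sum_ih_i(y)\bar\Phi(y-\mu_i)$. Also $h_i\le g(\{i\})$.

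The Mills bound $\varphi(v)\le(1+\max\{v,0\})\bar\Phi(v)$ implies $\varphi(v)\le(1+b)\bar\Phi(v)+\varphi(b)$ for all $v$. With $E=\varphi(b)\sum_ig(\{i\})$, we obtain

$$-\Psi'(y)\le(1+b)\Psi(y)+E\qquad\text{for almost every }y.$$

Integrating over $[-\omega,0]$ and using $(1+b)\omega\le1/2$ gives $\Psi(-\omega)\le2\Psi(0)+E$. Integrating over $[-\omega,\omega]$ then gives the claim. ∎

For the second lemma, fix an arm and a probability vector $q$ on $[N]$, and let $\bar\beta=\sum_iq_i\beta_i$, where $\beta_i$ is the arm's parameter in instance $i$. For a design $D=((Z_s,x_s))_s$ with observations $y_s$, put

$$V=\Omega^{-1}+\sum_sx_sx_s^\top,\qquad\hat b_D=V^{-1}\sum_sx_sy_s,\qquad\operatorname{err}_D(x)=\operatorname{Var}\big(x^\top(\hat b_D-\bar\beta)\big).$$

The variance is over the parameters and the noise, with the design held fixed.

**Lemma 7.** *(a) Let the contexts be fixed and the labels $Z_s$ be i.i.d. with law $q$. Put $\ell_x=x^\top V^{-1}x$. Then $\mathbb E\operatorname{err}_D(x)\le4\kappa^2\ell_x$. Moreover, $\operatorname{err}_D(x)\le4\kappa^2(1+a)^2\ell_x$ with probability at least $1-e^{-a^2}$.*

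*(b) Let $z_l=(j,x_l)$, $l\le Q$, be observation points in instance $j$. Let $D_1\subseteq\dots\subseteq D_Q$ be designs consisting of other observations. Then*

$$\sum_{l=1}^QF\big(z_l\mid D_l\cup\{z_1,\dots,z_{l-1}\}\big)\le4F^{\rm own}(x_1,\dots,x_Q)+2\sum_{l=1}^Q\operatorname{err}_{D_l}(x_l).$$

*Proof.* (a) Let $\alpha_s=x^\top V^{-1}x_s$, so that $\sum_s\alpha_s^2\le\ell_x$. Then

$$x^\top(\hat b_D-\bar\beta)=-x^\top V^{-1}\Omega^{-1}\bar\beta+\sum_s\alpha_s\epsilon_s+\sum_s\alpha_sx_s^\top(\beta_{Z_s}-\bar\beta).$$

Since $\operatorname{Cov}(\bar\beta)\preceq\Omega$, the first two terms together have variance at most $\ell_x$. The third has variance $\|\Xi\|^2$, where

$$\Xi=\sum_s\alpha_s(e_{Z_s}-q)\otimes\Sigma^{1/2}x_s .$$

Hence $\operatorname{err}_D(x)\le2\ell_x+2\|\Xi\|^2$. The summands of $\Xi$ are independent and centered, so $\mathbb E\|\Xi\|^2\le\kappa^2\ell_x$. Changing label $s$ changes $\|\Xi\|$ by at most $c_s=\sqrt2\kappa|\alpha_s|$. McDiarmid's inequality bounds the probability of exceeding the mean by $y$ by $\exp(-2y^2/\sum_sc_s^2)$. It gives $\mathbb P(\|\Xi\|>\kappa(1+a)\sqrt{\ell_x})\le e^{-a^2}$.

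(b) Let $\tilde y_l=y_l-x_l^\top\hat b_{D_l}$. The $l$th term on the left is the logarithm of the variance of $y_l$ given the stated observations. Both $\hat b_{D_l}$ and $\tilde y_1,\dots,\tilde y_{l-1}$ are functions of those observations. So the term is at most $\log\operatorname{Var}(\tilde y_l\mid\tilde y_1,\dots,\tilde y_{l-1})$, and the sum is at most $\log\det\operatorname{Cov}(\tilde y)$.

Now $\tilde y=X(\beta_j-\bar\beta)+\mathbf e+\epsilon$, where $\mathbf e_l=x_l^\top(\bar\beta-\hat b_{D_l})$ and $\epsilon$ is independent of the other two terms. Also $\operatorname{Cov}(\beta_j-\bar\beta)=\|e_j-q\|^2\Sigma\preceq2\Sigma$. Therefore

$$\operatorname{Cov}(\tilde y)\preceq I+4X\Sigma X^\top+2\operatorname{Cov}(\mathbf e).$$

The log-determinant of the right side is at most $4\log\det(I+X\Sigma X^\top)+2\operatorname{tr}\operatorname{Cov}(\mathbf e)$, as claimed. ∎
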